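\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,url}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\<{\langle}\def\>{\rangle}
\def\R{\mathbb{R}}\def\C{\mathbb{C}}\def\Z{\mathbb{Z}}\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\Re{\mathrm{Re}\,}\def\Im{\mathrm{Im}\,}

\begin{document}
\begin{frontmatter}
\title{Self dual exponential families beyond the symmetric cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A measure on $\R^n$ with Laplace transform $\exp\ell$ is self dual when $-\ell'$ is an involution. Letac observed this property for the Gaussian, gamma and Wishart families and for two laws on the integers, and he asked for its characterization. We characterize the log-concave self dual measures, up to convolution powers and dilations, by the holomorphic extension of the Laplace transform and two inequalities. We then show that self duality is not a privilege of the symmetric cones. For $n\geq3$, every cone which is close enough to the Lorentz cone, in an analytic norm, carries a scale invariant log-concave measure having a dual. It carries a self dual one if and only if it is equal to its dual cone. These cones depend on an arbitrary small odd analytic function on a sphere. A substitution principle gives explicit examples on other non-homogeneous cones. On the real line we obtain infinitely divisible self dual measures with arbitrarily many parameters.
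\end{abstract}
\end{frontmatter}

\section{Introduction}
Take $\alpha,\beta>0$ with $\alpha+\beta=1$ and consider the function
\begin{equation}\label{POWER}
B(x,y,z)=\left(w(x,y)^2-z^2\right)^{-p},\qquad w(x,y)=\Big(\frac{x}{\sqrt\alpha}\Big)^{\alpha}\Big(\frac{y}{\sqrt\beta}\Big)^{\beta},
\end{equation}
on the cone where $x,y>0$ and $|z|<w(x,y)$. For $\alpha=1/2$ we recognize a power of the determinant of a symmetric matrix of order two, and $B$ generates a Wishart family. For the other values of $\alpha$ the matrices have disappeared and the cone is not even homogeneous. Nevertheless, for $p\geq1$, $B$ is still the Laplace transform of a positive measure, and $-(\log B)'$ is still an involution of the cone. The aim of this paper is to explain this example and to show that it is far from being isolated.

Letac \cite{LETAC} calls $\mu^*$ a dual of $\mu$ when the logarithms of their Laplace transforms are exchanged by the Legendre transformation. He finds a short list of measures which are their own duals: the standard Gaussian law, the gamma measures, two laws on the integers built with the dilogarithm, and the Wishart measures on the symmetric cones. In his last section he asks for a characterization of self duality, and for the reason why a dual exists or not. Since then Yahata \cite{YAHATA} has settled the existence question, for all values of the J{\o}rgensen parameter, for the simple quadratic families.

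Two classical results suggest that the Wishart families should be the only self dual ones which are invariant by dilations. They are the only families with a homogeneous quadratic variance function (Casalis \cite{CASALIS}). Also, if a self-concordant barrier on a cone and its conjugate both have negative curvature, as is the case for minus the logarithm of a hyperbolic polynomial, then the cone is symmetric (Nesterov and Tun\c{c}el \cite{NT}). On the other hand self dual convex functions are plentiful if one does not ask for a measure: see Protasov \cite{PROTASOV}. The difficulty is that a Laplace transform must be holomorphic and positive definite in a whole tube, and that the Legendre transformation ignores both properties.

We show that no such rigidity holds. Our main result, Theorem \ref{thm:lorentz}, concerns the cones of $\R^n$, $n\geq 3$, whose boundary is real analytic and close enough to that of the Lorentz cone in a fixed complex neighborhood. Each of them is the parameter space of a scale invariant log-concave measure which has a dual. The obvious necessary condition for the existence of a self dual one, namely the equality of the cone and of its dual cone, is sufficient. Thus not only the self dual measures, but even the cones which carry them, depend on infinitely many parameters.

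Section 2 fixes the notation. Section 3 characterizes the log-concave self dual measures, up to convolution powers and dilations. Its sufficiency part is a uniform local limit theorem. For the powers of hyperbolic polynomials, the corresponding positivity was conjectured in \cite{MSUZ}, and Wei \cite{WEI} has proved it together with log-concavity.

Section 4 introduces a class of scale invariant dual pairs which is stable by substitution. This produces \eqref{POWER} and many other explicit examples. Section 5 proves the main result. Section 6 shows that no list with finitely many parameters exists on the real line either. Section 7 gathers what is left open. In particular we do not classify the self dual measures which are not log-concave.

\section{Laplace transforms, duality and cones}
The scalar product $\<\cdot,\cdot\>$ of $\R^n$ is extended bilinearly to $\C^n$, and $|\cdot|$ is the Hermitian norm. The tube over $S\subset\R^n$ is $T_S=S+i\R^n$. For a positive measure $\mu$ we write, as in \cite{LETAC},
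$$B_\mu(s)=\exp\ell_\mu(s)=\int_{\R^n}e^{-\<s,x\>}\mu(dx).$$
The interior $S(\mu)$ of the set where $B_\mu$ is finite is assumed to be non-empty, and $\mu$ is not concentrated on a hyperplane. We say that $\mu^*$ is a dual of $\mu$ if
$$-\ell'_{\mu^*}(-\ell'_\mu(s))=s,\qquad s\in S(\mu),$$
and that $\mu$ is self dual if we can take $\mu^*=\mu$. We call $\mu$ log-concave if it has a log-concave density, and scale invariant if $B_\mu$ is homogeneous. A set $S$ carries $\mu$ if $S=S(\mu)$.

A \emph{potential} is a smooth function $\ell$ on an open convex set $S$, with positive definite Hessian, which tends to $+\infty$ at each boundary point of $S$. Then $-\ell'$ is a diffeomorphism of $S$ onto an open convex set (\cite{ROCK}, Theorem 26.5). We put $|y|_s^2=\ell''(s)(y,y)$. If $\mu$ is log-concave then $\ell_\mu$ is a potential. Indeed the set where $B_\mu$ is finite is open, since a log-concave probability has exponential moments, and Fatou's lemma gives the behavior at the boundary.

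All cones $K$ are open and convex, and their closures contain no line. The open dual cone is $K^*$. For $s\in K$ we use the norm
$$\|y\|_s=\inf\{r>0\ ;\ rs\pm y\in K\}.$$
Borrowing a word from \cite{PROTASOV} and restricting its meaning, we call \emph{antinorm} a positive function $N$ on $K$, homogeneous of degree one, such that $-\log N$ is a potential. Such an $N$ is concave, and therefore $N(s+u)\geq N(s)$ for $u\in\overline K$. Hence the open set $(N'/N)(K)$ is contained in $K^*$. It is equal to $K^*$, because for $m\in K^*$ the function $\<m,s\>-\log N(s)$ has a minimum in $K$. The polar of $N$ is
$$N^\circ(m)=\inf_{s\in K}\frac{\<m,s\>}{N(s)},\qquad m\in K^*.$$
Since $N(t)\leq\<N'(s),t\>$ with equality for $t=s$, the polar is the only function homogeneous of degree one on $K^*$ such that
\begin{equation}\label{POLAR}N^\circ(N'(s))=1,\qquad s\in K.\end{equation}
Finally $\sup_s(\log N(s)-\<m,s\>)=-1-\log N^\circ(m)$. Thus $N'/N$ and $(N^\circ)'/N^\circ$ are inverse maps. They are homogeneous of degree $-1$, so they remain inverse after multiplication by $p>0$. In other terms, \emph{if $N^{-p}$ and $(N^\circ)^{-p}$ are Laplace transforms of measures, these measures are dual of each other}. We see also that a cone which carries a scale invariant, log-concave, self dual measure satisfies $K=K^*$.

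\section{The log-concave self dual measures}
\begin{theorem}\label{thm:crit}
Let $\ell$ be a potential on $S$. The following are equivalent.
\begin{enumerate}
\item[(a)] For some $\lambda>0$ there is a log-concave measure $\mu$ with $S(\mu)=S$ and $\ell_\mu=\lambda\ell$.
\item[(b)] There are $\lambda,C,\delta>0$ such that $e^{\lambda\ell}$ extends holomorphically to $T_S$ and, for all $s\in S$ and $y\in\R^n$,
\begin{equation}\label{TWO}
|\ell'''(s)(y,y,y)|\leq C|y|_s^3,\qquad |e^{\lambda\ell(s+iy)}|\leq e^{\lambda\ell(s)}(1+|y|_s^2)^{-\delta}.
\end{equation}
\end{enumerate}
If (b) holds with $\lambda$, then (a) holds with $k\lambda$ for all large integers $k$, and for all large real $k$ when the extension has no zeros.

In particular, suppose that $-\ell'$ is an involution of $S$. Then $s\mapsto\lambda\ell(s/\sqrt\lambda)$ is, for some $\lambda>0$, the logarithm of the Laplace transform of a self dual log-concave measure if and only if (b) holds. Every self dual log-concave measure is obtained in this way.
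\end{theorem}

\begin{proof}[\textbf{\upshape Proof:}]
(a) $\Rightarrow$ (b). Let $X$ have the law $e^{-\<s,x\>-\ell_\mu(s)}\mu(dx)$ and let $y\neq0$. Then $Y=\<y,X\>$ has a log-concave density $f$, with variance $\sigma^2=\lambda|y|_s^2$. Such a density satisfies $f\leq1/\sigma$, and its third central moment is at most a universal constant times $\sigma^3$ in absolute value (see \cite{LV}). This gives the first inequality, as in \cite{BE}.

For the second one we must bound $|\E e^{iY}|$. Since $f$ is unimodal, an integration by parts gives $|\E e^{iY}|\leq2/\sigma$. Unimodality gives also $\sum_{j\in\Z}f(u+2\pi j)\leq1/\sigma+1/(2\pi)$. Put $\eta=\min(\sigma,1)/4$ and choose $\theta$ such that $|\E e^{iY}|=\E\cos(Y-\theta)$. The probability that $Y-\theta$ is within $\eta$ of $2\pi\Z$ is less than $2/3$, and therefore $|\E e^{iY}|\leq1-(1-\cos\eta)/3$. Using the first bound for $\sigma\geq4$ and the second one for $\sigma\leq4$, we get $|\E e^{iY}|\leq(1+\sigma^2)^{-\delta_0}$ for a universal $\delta_0>0$. We conclude with $1+\lambda u\geq(1+u)^{\min(\lambda,1)}$ for $u\geq0$.

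(b) $\Rightarrow$ (a). Changing $C$ and $\delta$, we may assume that $\lambda=1$. Write $B=e^\ell$ and $M=-\ell'(S)$. The first inequality in \eqref{TWO} says that $\ell$ is self-concordant. Hence (\cite{NN}, Theorem 2.1.1) there are $r_0,C_0>0$, independent of $s$, such that $|x|_s\leq r_0$ implies
$$s+x\in S,\qquad \ell(s+x)-\ell(s)-\<\ell'(s),x\>\leq C_0.$$
By the second inequality, the function
$$\chi_s(y)=e^{-i\<\ell'(s),y\>}B(s+iy)/B(s)$$
is bounded by $e^{C_0}$ for all complex $y$ with $|\Im y|_s\leq r_0$. In coordinates which are orthonormal for $|\cdot|_s$, the Cauchy inequalities give $\chi_s(y)=1-|y|^2/2+O(|y|^3)$ for small real $y$, uniformly in $s$. Moreover $|\chi_s(y)|\leq(1+|y|^2)^{-\delta}$ on $\R^n$.

Fix $k_0$ with $2k_0\delta>n+2$. For $k\geq k_0$ define
$$q_k(x)=\frac1{(2\pi)^n}\int_{\R^n}e^{\<s+iy,x\>}B(s+iy)^k\,dy.$$
This is a real function of class $C^2$, and by Cauchy's theorem it does not depend on $s$. In the above coordinates we have, for some $c(s,k)>0$,
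$$q_k\big(-k\ell'(s)+\sqrt k\,\xi\big)=c(s,k)\,e^{\sqrt k\<s,\xi\>}\int_{\R^n}e^{i\<y,\xi\>}\chi_s(y/\sqrt k)^k\,dy.$$
When $k\to\infty$, $\chi_s(y/\sqrt k)^k$ tends to $e^{-|y|^2/2}$, uniformly in $s$ and locally uniformly in $y$. It is dominated by $(1+|y|^2/k_0)^{-k_0\delta}$. Therefore the last integral and its derivatives of order at most two at $\xi=0$ tend, uniformly in $s$, to those of $(2\pi)^{n/2}e^{-|\xi|^2/2}$. Thus for all large $k$ the function $q_k$ is positive on the whole convex set $kM$, and $\log q_k$ has a negative definite Hessian there.

Now let $x$ be outside of the closure of $kM$. Choose $a$ and $\eta>0$ with $\<a,x\>+2\eta<c=\inf_{m\in kM}\<a,m\>$. Then $k\<\ell',a\>\leq-c$ on $S$. So the half line $s+ta$, $t\geq0$, stays in $S$, and $B(s+ta)^k\leq B(s)^ke^{-ct}$. Let $\psi$ be a smooth function supported close to $x$. We compute $q_k$ with $s+ta$ in place of $s$ and we integrate by parts $n+1$ times in the variable of $\psi$. This gives $\int q_k\psi=O(t^{n+1}e^{-\eta t})$ as $t\to\infty$. Hence $q_k=0$ outside of the closure of $kM$, and by continuity outside of $kM$.

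We have shown that $q_k$ is non-negative and log-concave. The non-negative function $e^{-\<s,x\>}q_k(x)$ is the inverse Fourier transform of a continuous integrable function. It is therefore integrable, with integral $B(s)^k$. Since $B$ tends to infinity at the boundary of $S$, the measure $q_k(x)dx$ has $S$ as its parameter space.

The last assertions follow, since the map $s\mapsto-\sqrt\lambda\,\ell'(s/\sqrt\lambda)$ is an involution together with $-\ell'$.
\end{proof}

\section{Admissible antinorms and substitution}
\subsection{Admissible antinorms}
\begin{definition}
A holomorphic function $N$ on $T_K$, positive on $K$ and homogeneous of degree one, is \emph{admissible} if there is $\delta>0$ such that for all $s\in K$ and $y\in\R^n$
\begin{equation}\label{ADM}
\Re N(s+iy)>0,\qquad |N(s+iy)|\geq N(s)(1+\|y\|_s^2)^{\delta}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:adm}
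An admissible $N$ is an antinorm on $K$, and
\begin{equation}\label{GROWTH}N(s+u)\geq N(s)(1+\|u\|_s)^{2\delta},\qquad s\in K,\ u\in\overline K.\end{equation}
For all large real $p$, $N^{-p}$ is the Laplace transform of a log-concave measure $\mu_p$ carried by $K$. If $N^\circ$ is also admissible, then $\mu_p$ has a log-concave dual for all large $p$. If $K^*=K$ and $N^\circ=N$, then $\mu_p$ is self dual.
\end{proposition}

\begin{proof}[\textbf{\upshape Proof:}]
Let $\ell=-\log N$. Expanding \eqref{ADM} at $y=0$ we get $|y|_s^2\geq2\delta\|y\|_s^2$. If $s+y$ is a boundary point of $K$ then $\|y\|_{s+ty}\geq1/(1-t)$, and so $\ell(s+ty)\to\infty$ as $t\to1$. By convexity $\ell$ tends to infinity at $s+y$. Thus $N$ is an antinorm.

For complex $\zeta$ with $|\zeta|\,\|y\|_s\leq1/2$ we have $|N(s+\zeta y)|\geq N(s+y\,\Re\zeta)\geq N(s)/2$. The Cauchy inequalities for $\zeta\mapsto N(s)/N(s+\zeta y)$ give $|y|_s\leq C\|y\|_s$ and $|\ell'''(s)(y,y,y)|\leq C\|y\|_s^3$. Hence the two norms are uniformly equivalent, and \eqref{TWO} holds with $\lambda=1$ and without zeros. The statements on $\mu_p$ follow from Theorem \ref{thm:crit} and Section 2.

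Finally let $\kappa=\|u\|_s$ and $h(t)=\log N(s+tu)$. Since $\|u\|_{s+tu}=\kappa/(1+t\kappa)$, we have $h''(t)\leq-2\delta\kappa^2/(1+t\kappa)^2$. As $h'\geq0$ on $(0,\infty)$, we get $h'(t)\geq2\delta\kappa/(1+t\kappa)$, and \eqref{GROWTH} follows.
\end{proof}

\begin{example}\label{ex:sym}
On a symmetric cone of rank $r$, with the trace scalar product, let $N=\sqrt r\,\det^{1/r}$. Then $N^\circ=N$. We have $N(s+iy)=N(s)\prod_{j=1}^r(1+it_j)^{1/r}$, where the $t_j$ are the eigenvalues of $y$ with respect to $s$ (see \cite{FK}), and $\max|t_j|=\|y\|_s$. Thus $N$ is admissible, and the $\mu_p$ are the Wishart measures. This includes $(s_0^2-|s'|^2)^{1/2}$ on the Lorentz cone. In the same way $\prod_j(s_j/\sqrt{\alpha_j})^{\alpha_j}$, with $\alpha_j>0$ and $\sum\alpha_j=1$, is admissible on the orthant and equal to its polar.
\end{example}

\subsection{Substituting an antinorm for a coordinate}
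Let $K_0$ be a cone of $\R\times\R^k$ such that $e=(1,0)$ belongs to the closures of both $K_0$ and $K_0^*$. When $K_0=K_0^*$, any unit vector of $\overline{K_0}$ can play the role of $e$. Let $K_1$ be any cone. For antinorms $N_0$ and $N_1$ on these cones we define
$$K=\{(x,z)\in K_1\times\R^k\ ;\ (N_1(x),z)\in K_0\},\qquad N_0[N_1](x,z)=N_0(N_1(x),z).$$
The concavity of $N_1$ and the condition $e\in\overline{K_0}$ show that $K$ is a cone.

\begin{theorem}\label{thm:subst}
If $N_0$ and $N_1$ are admissible, so is $N_0[N_1]$. If moreover their polars are admissible, the polar of $N_0[N_1]$ is the admissible antinorm $N_0^\circ[N_1^\circ]$. In particular, if $N_0$ and $N_1$ are admissible and equal to their polars, then $N_0[N_1]^{-p}$ is the Laplace transform of a self dual log-concave measure for all large $p$.
\end{theorem}

\begin{proof}[\textbf{\upshape Proof:}]
Let $\delta$ be a common exponent in \eqref{ADM}. Fix $(x,z)\in K$ and a real vector $(y,\eta)$. Put $a=N_1(x)$ and $r=\|y\|_x$.

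The function $g(\theta)=N_1(\theta x+y)$, defined for $\theta>r$, extends to the upper half plane as $iN_1(-i\theta x-iy)$, and there it has a positive imaginary part. By homogeneity $g(\theta)=\theta N_1(x+y/\theta)$ whenever $x+y/\theta\in T_{K_1}$. In particular $g$ is analytic and real for real $|\theta|>r$. The Nevanlinna representation gives a real $b_0$ and a bounded positive measure $\sigma$ on $[-r,r]$ such that
$$g(\theta)=a\theta+b_0-\int\frac{\sigma(dt)}{\theta+t}.$$
Taking $\theta=-i$ we get
$$N_1(x+iy)=a+A+ib,\qquad A=\int\frac{\sigma(dt)}{1+t^2}\geq0,\qquad b=b_0-\int\frac{t\,\sigma(dt)}{1+t^2}.$$
For real $\theta>2r$, the same representation and its analogue for $-y$ give
\begin{equation}\label{REALSIDE}
N_1(\theta x\pm y)=\theta a\pm b-\int\frac{1\mp t\theta}{\theta\pm t}\,\frac{\sigma(dt)}{1+t^2}\geq\theta a\pm b-A\Big(\frac2\theta+2r\Big).
\end{equation}

Now set $u=(a,z)$, $u'=u+Ae$ and $v=(b,\eta)$. Then $u'\in K_0$, so $N=N_0[N_1]$ is holomorphic on $T_K$ with a positive real part, and $N(x+iy,z+i\eta)=N_0(u'+iv)$. Introduce
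$$\kappa=\|Ae\|_u,\qquad R=\|v\|_{u'},\qquad X=(1+\kappa)(1+R^2).$$
By \eqref{ADM} and \eqref{GROWTH} for $N_0$,
\begin{equation}\label{XBOUND}|N(x+iy,z+i\eta)|\geq N(x,z)\,X^\delta.\end{equation}

It remains to bound the norm $\rho$ of $(y,\eta)$ at the point $(x,z)$ in terms of $X$. The first coordinate is positive on $K_0$, so $A\leq\kappa a$ and $|b|\leq R(a+A)$. Hence \eqref{ADM} for $N_1$ gives $(1+r^2)^\delta\leq X$. Denote by $\succeq$ the order defined by $\overline{K_0}$. We have $\kappa u\succeq Ae$ and $\pm v\succeq-R(1+\kappa)u$. Thus \eqref{REALSIDE} implies
$$\big(N_1(\theta x\pm y),\,\theta z\pm\eta\big)\succeq\Big(\theta-R(1+\kappa)-2\kappa r-\frac{2\kappa}{\theta}\Big)u,$$
and consequently
$$\rho\leq2r+R(1+\kappa)+2\kappa r+\sqrt{2\kappa}.$$
The square of each of the four terms is at most a constant times $X^{C}-1$, where $C$ depends only on $\delta$. Since $c(Y-1)\leq Y^c-1$ for $c,Y\geq1$, we obtain $1+\rho^2\leq X^{C'}$ with $C'$ depending only on $\delta$. Together with \eqref{XBOUND} this proves that $N$ is admissible.

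Let $K'$ be the cone of $N_0^\circ[N_1^\circ]$. For $(m,\zeta)\in K'$ and $(x,z)\in K$ we have $\<m,x\>+\<\zeta,z\>\geq N_1^\circ(m)N_1(x)+\<\zeta,z\>>0$. Hence $K'\subset K^*$. Conversely write $N_0'(u)=(c,\zeta)\in K_0^*$, so that $c>0$ and $N'(x,z)=(cN_1'(x),\zeta)$. Applying \eqref{POLAR} twice, we see that this point is in $K'$ and that $N_0^\circ[N_1^\circ]$ takes the value 1 there. Therefore $K'=K^*$ and $N_0^\circ[N_1^\circ]=N^\circ$.
\end{proof}

The operation can be iterated. Starting from Example \ref{ex:sym}, we find for instance that $(r\det(x)^{2/r}-|z|^2)^{-p}$, where $x$ is a positive definite matrix of order $r$, is the Laplace transform of a self dual measure for large $p$. The same is true of $\det^{-p}$ after each diagonal entry has been replaced by a weighted geometric mean of new variables, normalized as in that example.

\subsection{The power cones}
Take for $N_0$ the Lorentz antinorm on $\R\times\R^d$ and for $N_1$ the function $w$ of \eqref{POWER}. A homogeneous cone whose sections have a $C^2$ piece of boundary with positive curvature is a Lorentz cone up to a linear map (Benz\'ecri \cite{BENZECRI}). Thus the cone $\{|z|<w(x,y)\}$ is not homogeneous when $\alpha\neq1/2$. Here we can describe the measure, and give an explicit range for $p$ without using Theorem \ref{thm:crit}.

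\begin{proposition}\label{prop:power}
For $z\in\R^d$ and $p\geq(d+1)/2$, the function $(w(x,y)^2-|z|^2)^{-p}$ is the Laplace transform of a self dual measure.
\end{proposition}

\begin{proof}[\textbf{\upshape Proof:}]
By Theorem \ref{thm:subst} the antinorm $(w^2-|z|^2)^{1/2}$ is equal to its polar, so only the existence of the measure is in question. Let $c=\alpha^{-\alpha}\beta^{-\beta}$ and
$$M(l)=\frac{(4/c)^l\,\Gamma(l+d/2)\Gamma(l+p)}{\Gamma(2\alpha(l+p))\,\Gamma(2\beta(l+p))},\qquad l\geq0.$$
We use the usual method for such ratios (see \cite{KP}). We have $(\log M)''(l)=\int_0^\infty te^{-(l+p)t}h(t)dt$, where
$$h(t)=\frac{e^{(p-d/2)t}+1}{1-e^{-t}}-2-\frac1{e^{t/(2\alpha)}-1}-\frac1{e^{t/(2\beta)}-1}.$$
The first fraction is at least $(e^{t/2}+1)/(1-e^{-t})=e^{t/2}+1+1/(e^{t/2}-1)$. Since $u/(e^u-1)$ is decreasing, the sum of the last two fractions is at most $1/(e^{t/2}-1)$. Thus $h\geq0$, and by the L\'evy--Khintchine formula $M$ is the Laplace transform of a bounded positive measure on $\R$. Hence there is a bounded rotation invariant measure $\nu$ on $\R^d$ with $\int|\xi|^{2l}\nu(d\xi)=M(l)$.

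Consider the image of $u^{2\alpha p-1}v^{2\beta p-1}du\,dv\,\nu(d\xi)$, $u,v>0$, by $(u,v,\xi)\mapsto(u,v,u^\alpha v^\beta\xi)$. Its Laplace transform is the series with positive terms
$$\sum_{l=0}^\infty\frac{M(l)\,|z|^{2l}}{4^l\,l!\,(d/2)_l}\ \frac{\Gamma(2\alpha(l+p))\,\Gamma(2\beta(l+p))}{x^{2\alpha(l+p)}\,y^{2\beta(l+p)}},$$
which is a constant times $\sum_l\frac{(p)_l}{l!}|z|^{2l}w^{-2(l+p)}=(w^2-|z|^2)^{-p}$.
\end{proof}

\section{The cones close to the Lorentz cone}
\subsection{Statement}
Let $n\geq3$. Write $s=(s_0,s')\in\R\times\R^{n-1}$, $Js=(s_0,-s')$ and $Q(s)=\<Js,s\>$. Let $\Sigma$ be the unit sphere of $\R^{n-1}$. For $0<\eta<1/2$ let $U_\eta$ be the set of points of $\C^{n-1}$ at distance less than $\eta$ from $\Sigma$.

\begin{definition}
A cone $K$ is \emph{$(\eta,\eps)$-round} if $K=\{s_0>\gamma(s')\}$, where $\gamma$ is positive outside of 0 and positively homogeneous of degree one, and if $\gamma^2$ has a holomorphic extension from $U_\eta\cap\R^{n-1}$ to $U_\eta$ such that $|\gamma^2(x)-\<x,x\>|\leq\eps$.
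\end{definition}

\begin{theorem}\label{thm:lorentz}
For each $n\geq3$ and $0<\eta<1/2$ there exists $\eps>0$ with the following property. Every $(\eta,\eps)$-round cone $K$ has an admissible antinorm $N$ whose polar is admissible, and if $K=K^*$ one can take $N^\circ=N$.

Consequently, for all large $p$, $K$ carries a log-concave measure whose Laplace transform is homogeneous of degree $-p$ and which has a log-concave dual. The cone $K$ carries a scale invariant, log-concave, self dual measure if and only if $K=K^*$.
\end{theorem}

The second paragraph follows from the first one, by Proposition \ref{prop:adm} and Section 2. For the Lorentz cone the antinorm is $\sqrt Q$. We do not perturb this function, which is singular at the boundary of the tube. We perturb its graph, which lies in the smooth quadric $Q(s)=r^2$. On this quadric the graph has a pseudoconvex neighborhood, and this leaves room for both $N$ and $N^\circ$.

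In this section, constants and neighborhoods depend only on $n$ and $\eta$. The neighborhoods are shrunk a finite number of times, and $\eps$ is taken small at the end. Let $X$ be a compact subset of a complex projective space. A \emph{quadratic function near $X$} is a holomorphic function of the nonzero vectors $p$ lying above a neighborhood of $X$, homogeneous of degree two and real at real points. For such a function, $G=O(\eps)$ means $|G(p)|\leq C\eps|p|^2$.

\subsection{Linearizing the Legendre transformation}
The next lemma is a homogeneous and indefinite version of Minty's parametrization \cite{MINTY}. Let $b$ be a real non-degenerate symmetric bilinear form, and let $\nabla$ be the gradient with respect to $b$. In this lemma $J$ is any real linear involution preserving $b$, and $Q(p)=b(Jp,p)$. The set $X$ is stable by $J$ and by conjugation.

\begin{lemma}\label{lem:minty}
Let $H=O(\eps)$ be a quadratic function near $X$ and put
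\begin{equation}\label{MINTY}s=p+J\nabla H(p),\qquad m=Jp-\nabla H(p).\end{equation}
There are quadratic functions $P_H$ and $P_H^*$ near $X$, both equal to $Q+O(\eps)$, such that
$$P_H(s)=P_H^*(m)=b(s,m),\qquad\nabla P_H(s)=2m,\qquad\nabla P_H^*(m)=2s.$$
Every quadratic function $P=Q+O(\eps)$ near $X$ is equal to $P_H$ for a unique $H=O(\eps)$. Finally $P_H^*=P_H$ if and only if $H\circ J=-H$.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof:}]
The maps $p\mapsto s$ and $p\mapsto Jm$ are homogeneous of degree one. By the Cauchy inequalities they differ from the identity by $O(\eps)$, together with their derivatives. So the contraction principle inverts them near $X$, and $P_H$, $P_H^*$ are well defined. With $g=\nabla H$ we compute
$$b(m,ds)-b(s,dm)=2b(p,dg)-2b(g,dp),$$
which is zero by Euler's identity. Hence $d\,b(s,m)=2b(m,ds)=2b(s,dm)$, which gives the two gradients.

Conversely, given $P$, put $m=\nabla P(s)/2$, $p=(s+Jm)/2$ and $g=(Js-m)/2$. Then $p$ can be taken as the variable. Euler's identity for $P$ gives $b(m,ds)=b(s,dm)$, hence $b(p,dg)=b(g,dp)$. Therefore $g=\nabla H$ with $H=b(p,g)/2$, and this is the only possible choice.

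Replacing $(H,p)$ by $(-H\circ J,Jp)$ exchanges $s$ and $m$ in \eqref{MINTY}. Thus $P_H^*=P_{-H\circ J}$, and the last assertion follows from uniqueness.
\end{proof}

We first apply the lemma to $b=\<\cdot,\cdot\>$, to the set $X_0=\{(1:x)\ ;\ x\in\Sigma\}$ of real null rays, and to $P(s)=s_0^2-\gamma(s')^2$. Write $P=P_H$ and $P^*=P_H^*$. If $\gamma^\circ(\xi)=\sup\<\xi,x\>/\gamma(x)$, then $K^*=\{m_0>\gamma^\circ(-m')\}$. For real $s$ with $s_0>0$ we have $m=(s_0,-\gamma(s')\gamma'(s'))$, so $\gamma^\circ(-m')=\gamma(s')$ and
$$P^*(m)=m_0^2-\gamma^\circ(-m')^2.$$
Thus $P^*$ is to $K^*$ what $P$ is to $K$, and $K=K^*$ if and only if $H\circ J=-H$.

This shows also that the theorem applies to many self dual cones. Take any odd real analytic function on $\Sigma$, small in a fixed complex neighborhood. Extend it to a function $H(p')$ homogeneous of degree two. Then $P_H=s_0^2-\gamma^2$, where
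$$\gamma\big(p'-H'(p')\big)^2=|p'|^2-|H'(p')|^2.$$
The function $\gamma^2$ is convex, being close to $|x|^2$ in the $C^2$ sense, and it defines a round cone with $K=K^*$. Distinct functions give distinct cones. Since the linear group has a finite dimension, the isomorphism classes depend on arbitrarily many parameters. By \cite{BENZECRI}, such a cone is not homogeneous unless its boundary is a quadric.

\subsection{Adding one coordinate}
On $\R^{n+1}$ we now use
$$b\big((s,r),(m,r^*)\big)=\<s,m\>-rr^*,\qquad\hat J(s,r)=(Js,r),\qquad\hat Q(s,r)=Q(s)-r^2,$$
and the compact subset of the projective space
$$D=\{(s:r)\ ;\ Q(s)=r^2,\ |s'|\leq|s_0+r|\}.$$

\begin{lemma}\label{lem:ext}
There is a quadratic function $\hat H=O(\eps)$ near $D$ such that $\hat H(s,r)-H(s)$ vanishes to the second order along $r=0$. If $H\circ J=-H$ one can take $\hat H\circ\hat J=-\hat H$.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof:}]
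The set $D$ lies in the affine chart $s_0+r=1$. With the coordinates $w=s'$ and $t=s_0-r$ it becomes $\{|w|\leq1,\ t=\<w,w\>\}$. For $\eta_1>0$ the set
$$\Omega=\{|w|<1+\eta_1,\ |t-\<w,w\>|<\eta_1\}$$
is a bounded pseudoconvex neighborhood of $D$, since it is biholomorphic to the product of a ball and a disc. We have $t=1-2r$. So at the points of $\Omega$ where $|r|\leq2\eta_1$ we have $|\<w,w\>-1|\leq5\eta_1$. As $2|\Im w|^2=|w|^2-\Re\<w,w\>$, such a $w$ is within $O(\sqrt{\eta_1})$ of $\Sigma$. We fix $\eta_1$ so small that $H(s)$ is defined at all these points.

Let $\chi$ be a smooth function of $r\in\C$, equal to 1 for $|r|\leq\eta_1$ and supported in $|r|<2\eta_1$. The form $r^{-2}\bar\partial(\chi H)$ is smooth, $\bar\partial$-closed and $O(\eps)$ on $\Omega$. On a bounded pseudoconvex domain such a form is equal to $\bar\partial u$ for some $u$ whose $L^2$ norm is at most a constant times that of the form (H\"ormander \cite{HORMANDER}, Theorem 4.4.2). Then $\hat H=\chi H-r^2u$ is holomorphic. It is $O(\eps)$ in $L^2(\Omega)$, hence uniformly on a smaller neighborhood of $D$. It has the required contact with $H$, since $u$ is holomorphic for $|r|<\eta_1$.

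We make $\hat H$ real by averaging it with its conjugate $\overline{\hat H(\bar w,\bar t)}$. If $H\circ J=-H$ we keep only its odd part in $w$. Finally we extend it by homogeneity.
\end{proof}

Apply Lemma \ref{lem:minty} near $D$ and put $\hat P=P_{\hat H}$, $\hat P^*=P^*_{\hat H}$. If $K=K^*$ then $\hat P^*=\hat P$. Let $(p,\rho)$ be the variable of $\hat H$. The derivative $\partial_\rho\hat H$ vanishes for $\rho=0$, so $\partial_\rho\hat H=O(\eps)\rho$. The last coordinates in \eqref{MINTY} are therefore
$$r=\rho-\partial_\rho\hat H=\rho(1+O(\eps)),\qquad r^*=\rho+\partial_\rho\hat H=\rho(1+O(\eps)).$$
For $\rho=0$ the other coordinates are those given by $H$. Since $\partial_r\hat P=-2r^*$, we have obtained
\begin{equation}\label{PHAT}
\hat P=\hat Q+O(\eps)\ \text{ and }\ \partial_r\hat P=-2r(1+O(\eps))\ \text{ near }D,\qquad\hat P(s,0)=P(s)\ \text{ near }X_0.
\end{equation}
The same relations hold for $\hat P^*$ and $P^*$. We decrease $\eta$ so that $P(1,x)$ and $P^*(1,x)$ are both defined, and equal to $1-\<x,x\>+O(\eps)$, on $U_\eta$.

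\subsection{Solving $\hat P(s,r)=0$ in the tube}
\begin{lemma}\label{lem:root}
There is an admissible $N$ on $T_K$ such that $\hat P(s,N(s))=0$. The distance from $(s:N(s))$ to $D$ tends to 0 with $\eps$, uniformly on $T_K$.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof:}]
Each point of $T_K$ belongs to the complexification of a real two dimensional subspace $\Pi$ which meets $K$. We work on these planes, with estimates which are uniform in $\Pi$, including the planes almost tangent to $K$.

\emph{Step 1: comparison with a quadratic form.} The plane $\Pi$ cuts $\{s_0=1\}$ along a line $x(\tau)=x_0+\tau\nu$, with $|\nu|=1$ and $\<x_0,\nu\>=0$. This line meets $K$ for $\tau_-<\tau<\tau_+$. Put $c=1-|x_0|^2$. Then $\tau_\pm^2=c+O(\eps)$, and in particular $c\geq-O(\eps)$.

Let $V\subset\C$ be the union of the two discs with centers $\pm\sqrt c$ and radius $\eta/2$. On a neighborhood of $\overline V$ of fixed size, $P(1,x(\tau))$ is holomorphic and equal to $c-\tau^2+O(\eps)$. On the boundary of $V$ we have $|c-\tau^2|\geq\eta^2/4$. By Rouch\'e's theorem $P(1,x(\tau))$ has exactly two zeros in $V$, which are therefore $\tau_-$ and $\tau_+$. The argument principle gives $\tau_++\tau_-=O(\eps)$ and $\tau_+^2+\tau_-^2=2c+O(\eps)$. Thus the coefficients of
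$$q(\tau)=(\tau_+-\tau)(\tau-\tau_-)$$
differ from those of $c-\tau^2$ by $O(\eps)$. The quotient $P(1,x(\tau))/q(\tau)$ is holomorphic in $V$, and the maximum principle gives
\begin{equation}\label{RATIO}P(1,x(\tau))=q(\tau)(1+O(\eps)),\qquad\tau\in V.\end{equation}

\emph{Step 2: an approximate root.} A complex point $s=(s_0,s_0x_0+\sigma\nu)$ is in $T_K$ if and only if
$$a_+=\tau_+s_0-\sigma\quad\text{and}\quad a_-=\sigma-\tau_-s_0$$
have positive real parts. For such a point let $\omega=\sqrt{a_+}\sqrt{a_-}$, with principal roots. Since $Q(s)=cs_0^2-\sigma^2$, Step 1 gives
\begin{equation}\label{OMEGA}\omega^2=Q(s)+O(\eps)|s|^2.\end{equation}
The argument of $\omega$ is the mean of those of $a_+$ and $a_-$, so $\Re(\omega\bar a_\pm)>0$. As $a_++a_-=(\tau_+-\tau_-)s_0$, we get $\Re(\omega\bar s_0)>0$. Also $|\sigma|^2\leq|c||s_0|^2+|Q(s)|$ and $|x_0|^2+|c|=1+O(\eps)$. Hence
$$|s'|^2=|x_0|^2|s_0|^2+|\sigma|^2\leq|s_0|^2+|\omega|^2+O(\eps)|s|^2\leq|s_0+\omega|^2+O(\eps)|s|^2.$$
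With \eqref{OMEGA} and compactness, this shows that the distance from $(s:\omega)$ to $D$ tends to 0 uniformly with $\eps$. So there is a fixed $\theta\in(0,1/2)$ such that \eqref{PHAT} applies at $(s,r)$ whenever $|r-\omega|\leq\theta|\omega|$.

\emph{Step 3: the exact root.} We claim that on this disc
\begin{equation}\label{ROUCHE}\hat P(s,r)=\omega^2-r^2+O(\eps)|\omega|^2.\end{equation}
Fix a small $\eta_2>0$. If $|\omega|\geq\eta_2|s|$, the claim follows from \eqref{OMEGA} and the first relation of \eqref{PHAT}. If $|\omega|<\eta_2|s|$, then $|cs_0^2-\sigma^2|\leq2\eta_2^2|s|^2$. For $\eta_2$ small enough this forces $\sigma/s_0\in V$ and puts $(s:0)$ as close to $X_0$ as we wish. Then $P(s)=\omega^2(1+O(\eps))$ by \eqref{RATIO}. Integrating the second relation of \eqref{PHAT} from 0 to $r$ gives $\hat P(s,r)=P(s)-r^2(1+O(\eps))$. The claim is proved.

By Rouch\'e's theorem $\hat P(s,\cdot)$ has exactly one zero $N(s)$ in the disc. It is simple, and $N(s)=\omega(1+O(\eps))$.

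The plane $\Pi$ is determined by $s$, unless $s$ is a complex multiple of a point of $K$. In this case the values of $\omega$ given by two planes have a positive ratio. By \eqref{OMEGA} and \eqref{RATIO} this ratio is $1+O(\eps)$, so they lead to the same root. Thus $N$ is well defined on $T_K$.

If $s_j\to s$ in $T_K$, we can extract a subsequence along which the planes converge, and then the uniqueness of the root gives $N(s_j)\to N(s)$. Hence $N$ is continuous, and it is holomorphic by the implicit function theorem. Uniqueness shows also that $N$ is positive on $K$, and that $N(\zeta s)=\zeta N(s)$ for all complex $\zeta$ such that $s$ and $\zeta s$ are in $T_K$.

\emph{Step 4: admissibility.} On $\Pi$ we can now write
$$N=\sqrt{a_+}\sqrt{a_-}\;e^{\phi(t)},\qquad t=\log a_+-\log a_-,$$
where $\phi$ is holomorphic and $O(\eps)$ in the strip $|\Im t|<\pi$, and real on the real axis. Its first two derivatives are $O(\eps)$ for $|\Im t|\leq\pi/2$. It follows that $|\Im\phi(t)|\leq C\eps|\Im t|$ in the whole strip. So the argument of $N$ lies between those of $a_+$ and $a_-$, and $\Re N>0$.

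Let $s\in K\cap\Pi$ and $y\in\Pi$. Write $a_\pm(s+iy)=a_\pm(s)(1+i\lambda_\pm)$. Then $\|y\|_s=\max|\lambda_\pm|$. With $\Delta=\log(1+i\lambda_+)-\log(1+i\lambda_-)$ and $t=t(s)\in\R$, we have
$$\log\frac{|N(s+iy)|}{N(s)}=\frac14\log\big((1+\lambda_+^2)(1+\lambda_-^2)\big)+\Re\big(\phi(t+\Delta)-\phi(t)\big).$$
If $\|y\|_s\leq1$ then $|\Im\Delta|\leq\pi/2$, $\Delta=O(\|y\|_s)$ and $\Re\Delta=O(\|y\|_s^2)$. Since $\phi'(t)$ is real, the last term is $O(\eps)\|y\|_s^2$. If $\|y\|_s\geq1$ it is $O(\eps)$. For small $\eps$ we obtain \eqref{ADM} with $\delta=1/5$.
\end{proof}

\subsection{End of the proof of Theorem \ref{thm:lorentz}}
Lemma \ref{lem:root} applies also to $\hat P^*$ and $K^*$, and it gives an admissible $N^*$ on $T_{K^*}$. If $K=K^*$ the two constructions coincide, and $N^*=N$. It remains to see that $N^*=N^\circ$.

Let $s\in K$ and $(m,r^*)=\frac12\nabla\hat P(s,N(s))$. By \eqref{PHAT} we have $r^*=N(s)(1+O(\eps))>0$. Differentiating $\hat P(s,N(s))=0$ gives $m=r^*N'(s)$, so that $m\in K^*$. By Lemma \ref{lem:minty}, $\hat P^*(m,r^*)=0$.

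Thus $r^*$ and $N^*(m)$ are two positive zeros of $\hat P^*(m,\cdot)$. The square of each is $Q(m)+O(\eps)|m|^2$, so they differ by $O(\sqrt\eps)|m|$. The segment which joins them is therefore in the region where \eqref{PHAT} holds for $\hat P^*$, and $\partial_r\hat P^*<0$ on it. Hence $N^*(m)=r^*$. This means that $N^*(N'(s))=1$, and \eqref{POLAR} gives $N^*=N^\circ$. \hfill$\square$

\section{Self dual measures on the real line}
There are no new cones in dimension one, but there are still many self dual measures. The following ones are obtained by conjugating the involution $s\mapsto1/s$ of the gamma case. They need no large parameter.

\begin{proposition}\label{prop:line}
Let $A$ be a real polynomial with $A(0)=0$ and $A'(0)>0$, such that all the zeros of $A'$ are real and negative. Let $\psi$ be the inverse of $A$ on $(0,\infty)$. There is an infinitely divisible self dual measure $\mu_A$ with $S(\mu_A)=(0,\infty)$ and
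$$-\ell'_{\mu_A}(s)=A\big(1/\psi(s)\big).$$
Distinct polynomials give distinct functions $\ell'_{\mu_A}$.
\end{proposition}

\begin{proof}[\textbf{\upshape Proof:}]
Clearly $\varphi=A(1/\psi)$ is an involution of $(0,\infty)$. We argue as for the Bar-Lev criterion (see \cite{LM}). The function $g=1/A'$ is completely monotone and $\psi'=g(\psi)$. By induction, the formula of Fa\`a di Bruno gives $(-1)^{k-1}\psi^{(k)}\geq0$ for $k\geq1$. The same formula shows that $1/\psi$ is completely monotone. Since $A$ has non-negative coefficients, $\varphi$ is completely monotone. Therefore $\exp(-\lambda\int_1^s\varphi)$ is completely monotone for all $\lambda>0$, and Bernstein's theorem gives $\mu_A$.

Consider the parametrization $u\mapsto(A(u),A(1/u))$ of the graph of $\varphi$. The point 0 is the only pole of the second coordinate, and the first coordinate is not ramified there. So the parametrization cannot factor through a rational map of degree larger than one, and by L\"uroth's theorem it is birational. If $A_1$ and $A_2$ give the same curve, the two parameters are thus related by a M\"obius map fixing 0 and $\infty$. Hence $A_1(u)=A_2(cu)$ and $A_1(1/u)=A_2(1/(cu))$, where $c>0$ since $A_j'(0)>0$. This forces $c=1$.
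\end{proof}

\section{Remarks}
Theorem \ref{thm:crit} answers the question of \cite{LETAC} for the log-concave measures, and only up to a convolution power. It says nothing about lattice laws such as the dilogarithm law. It does not give the smallest exponent $p$ either, and we do not know the analogue of the Gindikin set even for \eqref{POWER}.

Which cones carry a self dual measure? Theorem \ref{thm:lorentz} answers near the Lorentz cone, for analytic boundaries and scale invariant log-concave measures. We do not know whether closeness in a $C^k$ norm would be enough, or whether duality forces a smooth boundary with positive curvature to be analytic. The power cones show that isolated singular rays are possible. The cone over the regular pentagon is equal to its dual for a suitable aperture, and we have not been able to decide its case. It would also be interesting to know whether an irreducible symmetric cone of rank at least three can be deformed, in the same dimension, among the cones which carry a self dual measure.

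\end{document}
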